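\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nul}{null}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rk}{rk}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}

\title{Invertibility and inertia of double saddle-point matrices\\
with arbitrary symmetric diagonal blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

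\begin{abstract}
For a real symmetric block matrix, we fix the off-diagonal blocks together with the kernel and the inertia of each diagonal block, and give necessary and sufficient conditions for every matrix with these data to be invertible. The number of blocks is arbitrary, and all diagonal blocks may be singular and indefinite. For three-by-three double saddle-point matrices, the conditions become explicit relations between kernels and ranges. In that case we also determine all the inertias, and hence all the nullities, that are compatible with the data.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $A\in\R^{n\times n}$, $D\in\R^{m\times m}$ and $E\in\R^{p\times p}$ be symmetric, and let
\begin{equation}\label{eq:K}
\K=\begin{bmatrix}A&B^T&0\\ B&-D&C^T\\ 0&C&E\end{bmatrix}
\end{equation}
be a real double saddle-point matrix. Linear systems with such matrices occur in PDE-constrained optimization, poroelasticity and coupled flow problems; see \cite{BG26} for a survey. The diagonal blocks are often singular, so the usual Schur complements need not exist. One would then like to read off the invertibility of $\K$ from the kernels, ranges and signs of its blocks.

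Three necessary kernel conditions are given in \cite{BG23}. Beik, Greif and Trummer \cite[Theorems 2.1 and 2.2]{BGT} proved that they are sufficient if $A,D,E\succeq0$ and $\ran(B)\cap\ran(C^T)=\{0\}$, and that the range condition is necessary under two direct sum assumptions. Under further rank assumptions, they need only one of $A$ and $E$ to be semidefinite \cite[Theorems 2.3, 2.4 and 3.4]{BGT}. When all three blocks are positive semidefinite, an exact criterion follows from a lemma of Beigl, Sogn and Zulehner \cite{BSZ}, which is recalled below. More recent work gives conditions for block-tridiagonal and block-arrow matrices with a positive definite leading block \cite{BG26}, and an exact condition for two-by-two block matrices with a zero diagonal block \cite{Tal}.

In a separate line of work, Cain and Marques de S\'a \cite{CS} and da Fonseca \cite{dF} described the possible inertias of Hermitian two-by-two and tridiagonal block matrices. They prescribe the inertias of the diagonal blocks but only the \emph{ranks} of the off-diagonal blocks. The relative position of kernels and ranges, on which the conditions of \cite{BGT} depend, is left free.

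The hypotheses of the theorems quoted from \cite{BGT} involve only $B$, $C$, and the kernels and inertias of $A$, $D$ and $E$. We determine exactly what these data imply about invertibility and inertia. For a partitioned symmetric matrix $\K$, let $\F(\K)$ be the set of symmetric matrices that have the same off-diagonal blocks as $\K$, and whose diagonal blocks have the same kernels and inertias as those of $\K$. Our results are as follows.
\begin{itemize}
\item Theorem \ref{thm:general} characterizes when every matrix in $\F(\K)$ is invertible, for any number of blocks and any block sparsity pattern. Theorem \ref{thm:double} is its explicit form for \eqref{eq:K}. If the conditions fail, then some matrix with the same data is singular, so no weaker sufficient condition can be stated in terms of these data.
\item For \eqref{eq:K}, Theorem \ref{thm:inertia} lists all the inertias that occur in $\F(\K)$ by explicit inequalities. In particular, it gives every possible nullity when the data do not force invertibility.
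\end{itemize}
These theorems need no assumption on definiteness, ranks or dimensions.

Section \ref{sec:inv} contains the invertibility criteria. Section \ref{sec:inertia} treats inertia and nullity, and Section \ref{sec:conc} lists some open questions.

\medskip
\noindent{\bf Notation.} All matrices are real. The symbols $\ran(X)$, $\ker(X)$, $\nul(X)$ and $X^\dagger$ denote the range, kernel, nullity and Moore--Penrose inverse of $X$. The inertia $\In(X)$ of a symmetric matrix or form lists its numbers of positive, negative and zero eigenvalues, in that order. Its sign $\sigma(X)$ is $1$ if $0\ne X\succeq0$, is $-1$ if $0\ne X\preceq0$, and is $0$ if $X$ is zero or indefinite. Stacked column vectors are written $[x;y;z]$, and $(\tau)_+=\max\{\tau,0\}$.

\section{Exact conditions for invertibility}\label{sec:inv}

Write a symmetric matrix with $N\times N$ blocks as
\[
\K=H+\Delta,\qquad \Delta=\diag(K_1,\dots,K_N),
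\]
where $H$ is the off-diagonal part. Vectors are partitioned conformally, and members of $\F(\K)$ are written $\K'=H+\Delta'$. The subspaces
\[
\N=\ker(H)\cap\ker(\Delta),\qquad \M=\{u:\ Hu\in\ran(\Delta)\}
\]
are the same for all members, and $\N\subseteq\ker(\K')\subseteq\M$. The following result is known.

\begin{proposition}[{\cite[Lemma 2.1]{BSZ}}]\label{prop:BSZ}
If $\K$ is block tridiagonal and $(-1)^{i-1}K_i\succeq0$ for all $i$, then $\ker(\K)=\N$.
\end{proposition}

Without these hypotheses, the equality still holds generically.

\begin{proposition}\label{prop:generic}
We have $\ker(\K')=\N$ for all $\K'$ in an open dense subset of $\F(\K)$.
\end{proposition}

\begin{proof}
Consider the linear space of symmetric block diagonal matrices $\Delta'$ with $\ran(\Delta')\subseteq\ran(\Delta)$. The class $\F(\K)$ corresponds to an open subset of it. The determinant of $H+\Delta'$ on the invariant subspace $\N^\perp$ is a polynomial in $\Delta'$, and it suffices to show that this polynomial is nonzero at one complex point. Let $P$ be the orthogonal projector onto $\ran(\Delta)$. If $(H+\mathrm{i}P)u=0$, then the imaginary part of $u^*(H+\mathrm{i}P)u=0$ gives $Pu=0$, and then $Hu=0$. Hence the polynomial is nonzero at $\Delta'=\mathrm{i}P$.
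\end{proof}

The necessity of our conditions will be derived from rank-one changes of $\Delta$.

\begin{lemma}\label{lem:rankone}
Let $X$ and $M$ be symmetric, let $M$ be invertible, and let $v\in\ran(X)$. Suppose that $M+\tau vv^T$ is invertible whenever $X+\tau vv^T$ has the same kernel and inertia as $X$. Then $v^TM^{-1}v$ lies in the closed interval with endpoints $0$ and $v^TX^\dagger v$.
\end{lemma}

\begin{proof}
Put $g=v^TM^{-1}v$ and $h=v^TX^\dagger v$. Adding $\tau vv^T$ multiplies the determinant of $X$ on $\ran(X)$ by $1+\tau h$. By continuity, it preserves the kernel and inertia whenever $1+\tau h>0$. If $g\ne0$, then $M+\tau vv^T$ is singular for $\tau=-1/g$. Therefore $h/g\ge1$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $\K=H+\Delta$ be a real symmetric block matrix. Every matrix in $\F(\K)$ is invertible if and only if the following conditions hold:
\begin{enumerate}[(a)]
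\item $\N=\{0\}$;
\item for each indefinite block $K_i$, either $K_iu_i=0$ for all $u\in\M$, or $(Hu)_i=0$ for all $u\in\M$;
\item $\sum_{i=1}^N\sigma(K_i)\,u_i^T(Hu)_i\ge0$ for all $u\in\M$.
\end{enumerate}
If (a) fails, then every matrix in $\F(\K)$ is singular. If (a) holds and (b) or (c) fails, then $\F(\K)$ contains both singular and invertible matrices.
\end{theorem}

\begin{proof}
Assume (a)--(c) and let $\K'u=0$ with $\K'\in\F(\K)$. Then $u\in\M$ and $(Hu)_i=-K_i'u_i$ for all $i$. By (b), $K_i'u_i=0$ for each indefinite block. By (c),
\[
\sum_i\sigma(K_i)\,u_i^TK_i'u_i\le0 .
\]
Every term is nonnegative, so $K_i'u_i=0$ for the semidefinite blocks too. Hence $\Delta'u=0$ and $Hu=0$, and (a) gives $u=0$.

Conversely, assume that all members of $\F(\K)$ are invertible. Then (a) is clear. Put $R_i=\ran(K_i)$. For $\K'\in\F(\K)$, let $G_{ij}:R_j\to R_i$ be the $(i,j)$ block of $\K'^{-1}$, restricted to $R_j$ and followed by the orthogonal projection onto $R_i$.

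\emph{Condition (b).} Let $K_i$ be indefinite, and let $X$ be the invertible restriction of $K_i'$ to $R_i$. By Lemma \ref{lem:rankone}, $v^TG_{ii}v=0$ whenever $v\in R_i$ and $v^TX^{-1}v=0$. Consequently,
\begin{equation}\label{eq:theta}
G_{ii}=\theta X^{-1}
\end{equation}
for a scalar $\theta$. To see this, choose coordinates in which $v^TX^{-1}v=\|v_+\|^2-\|v_-\|^2$, and evaluate the form of $G_{ii}$ at $[v_+;\pm v_-]$ for unit vectors $v_+,v_-$. Its mixed part vanishes, and its two diagonal parts take opposite constant values on the unit spheres.

The scalar $\theta$ depends continuously on $\K'$. Choose $0\ne v\in R_i$ with $v^TX^{-1}v=0$, and put $w=X^{-1}v$. Replacing $X$ by $X+vv^T$ gives another member of $\F(\K)$, with scalar $\theta'$, say. The Sherman--Morrison formula and \eqref{eq:theta} give
\[
\theta X^{-1}-\theta^2ww^T=\theta'(X^{-1}-ww^T).
\]
Since $X^{-1}$ has rank at least two, $\theta=\theta'=\theta^2$. Thus $\theta\in\{0,1\}$, and $\theta$ is locally constant on $\F(\K)$.

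Now let $j\ne i$ and $v\in R_j$, and add $\tau vv^T$ to $K_j'$ for a small $\tau\ne0$. By \eqref{eq:theta}, $G_{ii}$ does not change. By the Sherman--Morrison formula, it changes by a nonzero multiple of $(G_{ij}v)(G_{ij}v)^T$. Hence, for every member of $\F(\K)$,
\begin{equation}\label{eq:decouple}
G_{ij}=0\qquad\text{if $K_i$ is indefinite and } j\ne i.
\end{equation}
For $u\in\M$, the vector $f=\K u$ lies in $\ran(\Delta)$. Equations \eqref{eq:theta} and \eqref{eq:decouple}, applied to $\K$, give $K_iu_i=\theta f_i$ and $(Hu)_i=(1-\theta)f_i$. This proves (b).

\emph{Condition (c).} Split $\Delta'=\Delta'_++\Delta'_-+\Delta'_0$ according to the signs of the blocks. The matrices $\K'-\Delta'_++\tau\Delta'_+$ with $\tau>0$ belong to $\F(\K)$. They are therefore invertible, and they all have the same inertia. Let $X\succeq0$ have the same range as $\Delta'_+$, where $X$ need not be block diagonal. Then $\tau\Delta'_+\preceq X\preceq\tau^{-1}\Delta'_+$ for small $\tau>0$. By monotonicity of eigenvalues, $\K'-\Delta'_++X$ is invertible. Lemma \ref{lem:rankone}, and the same argument for $\Delta'_-$, now yield
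\begin{equation}\label{eq:signs}
v^T\K'^{-1}v\ge0\quad(v\in\ran(\Delta'_+)),\qquad
v^T\K'^{-1}v\le0\quad(v\in\ran(\Delta'_-)).
\end{equation}
Take $\K'=H+\varepsilon\Delta$ with $\varepsilon>0$. For $u\in\M$, split $f=\K'u\in\ran(\Delta)$ as $f_++f_-+f_0$ in the same way. By symmetry, \eqref{eq:decouple} and \eqref{eq:signs},
\[
\sum_i\sigma(K_i)\,u_i^Tf_i=(f_+-f_-)^T\K'^{-1}(f_++f_-+f_0)
=f_+^T\K'^{-1}f_+-f_-^T\K'^{-1}f_-\ge0 .
\]
Since $f=Hu+\varepsilon\Delta u$, letting $\varepsilon\to0$ proves (c).

The last two assertions follow from $\N\subseteq\ker(\K')$ and Proposition \ref{prop:generic}.
\end{proof}

For positive $1\times1$ blocks, the question answered here is classical: $H+\Delta'$ is invertible for all positive diagonal $\Delta'$ exactly when all principal minors of $H$ are nonnegative \cite{SW}. The necessity of (c) is similar in spirit to the converse passivity theorems of control theory; see \cite{KK}.

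We now return to \eqref{eq:K}. Define the following subspaces of $\R^m$:
\[
V_1=\ran(B),\qquad V_2=\ran(D),\qquad V_3=\ran(C^T),\qquad \G=B\ker(A)+C^T\ker(E).
\]
Put $(\sigma_1,\sigma_2,\sigma_3)=(\sigma(A),\sigma(D),\sigma(E))$ and
\begin{equation}\label{eq:delta}
\begin{aligned}
\delta={}&\dim\big(\ker(A)\cap\ker(B)\big)+\dim\big(\ker(B^T)\cap\ker(D)\cap\ker(C)\big)\\
&+\dim\big(\ker(C^T)\cap\ker(E)\big)+\dim\big(B\ker(A)\cap C^T\ker(E)\big).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:double}
Let $\K$ be given by \eqref{eq:K} with symmetric $A$, $D$ and $E$. Every matrix in $\F(\K)$ is invertible if and only if the following conditions hold:
\begin{enumerate}[(1)]
\item $\delta=0$;
\item if $A$ is indefinite, then $V_1\subseteq\G$ or $\{x:Bx\in V_2+V_3\}\subseteq\ker(A)$;
\item if $D$ is indefinite, then $V_2\subseteq\G$ or $V_2\cap(V_1+V_3)=\{0\}$;
\item if $E$ is indefinite, then $V_3\subseteq\G$ or $\{z:C^Tz\in V_1+V_2\}\subseteq\ker(E)$;
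\item if both $1$ and $-1$ occur among $\sigma_1,\sigma_2,\sigma_3$, then $V_i\cap\sum_{j\ne i}V_j\subseteq\G$ for each $i$ such that $\sigma_i$ is nonzero and differs from both other signs.
\end{enumerate}
\end{theorem}

\begin{proof}
For $u=[x;y;z]$ we have $Hu=[B^Ty;\,Bx+C^Tz;\,Cy]$. Thus $u\in\N$ if and only if
\[
y\in\ker(B^T)\cap\ker(D)\cap\ker(C),\quad x\in\ker(A),\quad z\in\ker(E),\quad Bx=-C^Tz .
\]
The rank--nullity theorem for $u\mapsto Bx$ on $\N$ gives $\dim\N=\delta$. Hence (1) is condition (a) of Theorem \ref{thm:general}. Since $\ran(A)=\ker(A)^\perp$ and $\ran(E)=\ker(E)^\perp$,
\[
\M=\{[x;y;z]:\ y\in\G^\perp,\ Bx+C^Tz\in V_2\}.
\]
Here $y$ varies independently of $x$ and $z$. The maps $B^T$, $D$ and $C$ vanish on $\G^\perp$ exactly when $V_1$, $V_2$ and $V_3$, respectively, lie in $\G$. It follows that (2)--(4) together are condition (b).

Put $v_1=Bx$, $v_3=C^Tz$ and $v_2=-v_1-v_3$. The sum in (c) equals $y^T\sum_i\sigma_iv_i$, which is linear in $y$. Therefore (c) is equivalent to
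\begin{equation}\label{eq:c3}
\sigma_1v_1+\sigma_2v_2+\sigma_3v_3\in\G\quad\text{whenever } v_i\in V_i \text{ and } v_1+v_2+v_3=0 .
\end{equation}
Assume (2)--(4). If $\sigma_i=0$, then $v_i\in\G$ for all such triples. For an indefinite block this follows from either alternative in its condition, and for a zero block we have $V_i\subseteq\G$. Thus the $v_i$ with $\sigma_i\ne0$ add up to an element of $\G$. If the nonzero signs agree, then \eqref{eq:c3} holds. Otherwise there is an index $i$ as in (5), and for any such index the vector in \eqref{eq:c3} equals $2\sigma_iv_i$ modulo $\G$. As $v_i$ ranges over $V_i\cap\sum_{j\ne i}V_j$, condition \eqref{eq:c3} is equivalent to (5).
\end{proof}

For $A,D,E\succeq0$, only (1) remains, in agreement with Proposition \ref{prop:BSZ}. This case contains \cite[Theorems 2.1 and 2.2]{BGT}. Indeed, $B\ker(A)\cap C^T\ker(E)$ is trivial if $A$ or $E$ is definite, it always lies in $V_1\cap V_3$, and it equals $V_1\cap V_3$ under the direct sum assumptions made there. The next corollary removes the hypotheses $A\succeq0$, $D\succeq0$ and $\lambda_{\max}(D)<2$ from \cite[Proposition 3.2]{BGT}.

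\begin{corollary}
Let $A$, $D$ and $E$ be symmetric, with $\nul(A)=m$ and $\ker(A)\cap\ker(B)=\{0\}$. Then $\K$ is invertible if and only if $E$ is.
\end{corollary}

\begin{proof}
We have $B\ker(A)=\R^m$. Hence $\G=\R^m$, and (2)--(5) hold. Also $\ker(B^T)=\{0\}$, so \eqref{eq:delta} reduces to $\delta=\nul(E)$.
\end{proof}

\section{Inertia and nullity when invertibility is not forced}\label{sec:inertia}

Throughout this section, $\K$ is given by \eqref{eq:K} with arbitrary symmetric $A$, $D$ and $E$. Let $(\alpha_i,\beta_i)$, $i=1,2,3$, be the numbers of positive and negative eigenvalues of $A$, $D$ and $E$, respectively.

\subsection{On the set of possible inertias}

Let $R=R_1\oplus R_2\oplus R_3$ be the external direct sum of $R_1=\ran(A)$, $R_2=\ran(D)$ and $R_3=\ran(E)$. On $R$ we have the nondegenerate symmetric form
\[
W(w,w')=w_1^TAw_1'+w_2^TD^\dagger w_2'+w_3^TEw_3'.
\]
With $P_1$ and $P_3$ denoting the orthogonal projectors onto $R_1$ and $R_3$, define
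\[
L=\{[P_1x;\,Bx+C^Tz;\,P_3z]:\ Bx+C^Tz\in\ran(D)\}\subseteq R,
\]
and set $d=\dim L$ and $r=\rank[B\ \ C^T\ \ D]-\rank(D)$. The next statement is an instance of the null-space method.

\begin{proposition}\label{prop:reduce}
If $\In(W|_L)=(a,b,k)$, then
\begin{equation}\label{eq:inK}
\In(\K)=(r+\beta_2+a,\ r+\alpha_2+b,\ \delta+k).
\end{equation}
\end{proposition}

\begin{proof}
Let $F=[B\ \ C^T]$, and let the columns of $Z$ be an orthonormal basis of $\ker(D)$. Eliminating the invertible part of $-D$, which has inertia $(\beta_2,\alpha_2,0)$, leaves the Schur complement
\[
\begin{bmatrix}M&F^TZ\\ Z^TF&0\end{bmatrix},\qquad M=\diag(A,E)+F^TD^\dagger F .
\]
The matrix $Z^TF$ has rank $r$ and kernel $Y=\{[x;z]:Bx+C^Tz\in\ran(D)\}$. By the inertia formula for bordered matrices \cite{CC}, the Schur complement has inertia $(r,r,\nul(D)-r)+\In(M|_Y)$. The number $\nul(D)-r$ is the second term of \eqref{eq:delta}. The form $M|_Y$ is the pullback of $W|_L$ under the surjection $Y\to L$ that defines $L$. The kernel of this surjection has dimension equal to the sum of the other three terms of \eqref{eq:delta}.
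\end{proof}

As the matrix ranges over $\F(\K)$, the objects $R$, $L$, $r$ and $\delta$ stay fixed. The form $W$ ranges over all orthogonal sums $W_1\oplus W_2\oplus W_3$ with $\In(W_i)=(\alpha_i,\beta_i,0)$. We call these forms \emph{admissible}.

We need a few invariants of $L$. The components $e_i$ of a vector $e\in R$ will be regarded as elements of $R$. For a subspace $Y\subseteq R$, put
\[
\Theta(Y)=\{e\in R:\ e_1-e_2\in Y,\ e_1-e_3\in Y\},\qquad \Theta_i(Y)=\{e_i:\ e\in\Theta(Y)\},
\]
\[
c_i(Y)=\dim(Y\cap R_i),\qquad s(Y)=\dim\Theta(Y)-c_1(Y)-c_2(Y)-c_3(Y).
\]
The kernel of $e\mapsto e_i$ on $\Theta(Y)$ is $\bigoplus_{j\ne i}(Y\cap R_j)$. Hence
\begin{equation}\label{eq:Theta}
Y\cap R_i\subseteq\Theta_i(Y),\qquad \dim\Theta_i(Y)=c_i(Y)+s(Y),
\end{equation}
and in particular $s(Y)\ge0$. With $L^\perp$ denoting the Euclidean complement of $L$ in $R$, define
\[
c_i=c_i(L),\qquad s=s(L),\qquad o_i=c_i(L^\perp),\qquad t=s(L^\perp),
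\]
\[
\nu_i=\min\{c_i,o_i,\alpha_i,\beta_i\},\qquad \gamma=s+\sum_{i=1}^3(c_i-\nu_i).
\]
For $S\subseteq\{1,2,3\}$, let
\[
R_S=\bigoplus_{i\in S}R_i,\qquad \lambda(S)=\dim(L\cap R_S),\qquad
\alpha(S)=\sum_{i\in S}\alpha_i,\qquad \beta(S)=\sum_{i\in S}\beta_i .
\]
The invariants of $L$ are found by rank computations. They do not change under an invertible block diagonal transformation of $R$, because $L^\perp$ is then transformed by the inverse transpose.

\begin{theorem}\label{thm:inertia}
Let $\K$ be given by \eqref{eq:K} with symmetric $A$, $D$ and $E$. For nonnegative integers $a,b,k$ with $a+b+k=d$, set
\[
\eta=(\gamma-a-b)_+,\qquad
\eta_S=\begin{cases}(\eta-s)_+,&S=\emptyset,\\ \eta,&|S|=1\text{ or }2,\\ (\eta-t)_+,&|S|=3.\end{cases}
\]
Then $\F(\K)$ contains a matrix with inertia $(r+\beta_2+a,\ r+\alpha_2+b,\ \delta+k)$ if and only if
\begin{equation}\label{eq:I}
\eta+\nu_i\le\min\{\alpha_i,\ \beta_i,\ c_i+s,\ o_i+t\}\qquad(i=1,2,3)
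\end{equation}
and
\begin{equation}\label{eq:II}
a\ge\lambda(S)-\beta(S)+\eta_S,\qquad b\ge\lambda(S)-\alpha(S)+\eta_S\qquad(S\subseteq\{1,2,3\}).
\end{equation}
No other inertias occur in $\F(\K)$.
\end{theorem}

The proof occupies the next two subsections. The statement simplifies as soon as one diagonal block is semidefinite.

\begin{corollary}
Suppose that at least one of $A$, $D$ and $E$ is positive or negative semidefinite. Put $a_0=\max_S\{\lambda(S)-\beta(S)\}$ and $b_0=\max_S\{\lambda(S)-\alpha(S)\}$. Then a triple $(a,b,k)$ as in Theorem \ref{thm:inertia} occurs if and only if $a\ge a_0$, $b\ge b_0$ and $a+b\ge\gamma$. The nullities in $\F(\K)$ are exactly the integers from $\delta$ to $\delta+d-\max\{a_0+b_0,\gamma\}$.
\end{corollary}

\begin{proof}
We have $\min\{\alpha_i,\beta_i\}=0$ for some $i$, so \eqref{eq:I} holds if and only if $\eta=0$.
\end{proof}

As an illustration, take
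\[
A=E=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
D=\begin{bmatrix}0&-1&0\\-1&0&0\\0&0&0\end{bmatrix},\quad
B=\begin{bmatrix}1&0\\0&1\\0&1\end{bmatrix},\quad
C^T=\begin{bmatrix}1&0\\0&0\\0&-1\end{bmatrix}.
\]
Here $\delta=c_i=o_i=0$, $r=s=t=\gamma=1$ and $d=3$. All ten triples $(a,b,k)$ occur. For the displayed blocks, $W$ vanishes on $L$ and $\nul(\K)=3$. If $A$ is instead required to be positive definite and $E$ negative definite, then \eqref{eq:I} excludes $(0,0,3)$, while the other nine triples still occur.

\subsection{Necessity of the inequalities}

By Proposition \ref{prop:reduce}, we must determine $\In(W|_L)$ for admissible $W$. From now on, $L$ may be any subspace of a direct sum $R_1\oplus R_2\oplus R_3$ with $\dim R_i=\alpha_i+\beta_i$. A subspace is called \emph{isotropic} if the form under consideration vanishes on it identically.

Fix an admissible $W$ with $\In(W|_L)=(a,b,k)$. Let $L'$ be the $W$-orthogonal complement of $L$, and let $U=L\cap L'$ be the radical of $W|_L$. Since $L'$ is a block diagonal transform of $L^\perp$, we have $c_i(L')=o_i$ and $s(L')=t$. The form induced on $L/U$ has inertia $(a,b,0)$. Therefore,
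\begin{equation}\label{eq:nonneg}
\dim X-\dim(X\cap U)\le a\quad\text{if $X\subseteq L$ and $W$ is nonnegative on $X$.}
\end{equation}

\begin{lemma}\label{lem:interlace}
Let $X\subseteq R_S$ be isotropic and $W$-orthogonal to $L\cap R_S$. Then
\[
a\ge\lambda(S)-\beta(S)+\dim X-\dim(X\cap U).
\]
\end{lemma}

\begin{proof}
Write $L\cap R_S=Y_+\oplus Y_0$, with $W$ positive definite on $Y_+$ and nonpositive on $Y_0$. Then $W$ is nonpositive on $Y_0+X\subseteq R_S$, and so
\[
\dim Y_0+\dim X-\dim(X\cap L)\le\beta(S).
\]
Let $X_0$ be a complement of $X\cap U$ in $X\cap L$. For $y\in Y_+$ and $x\in X_0$ we have $W(y+x,y+x)=W(y,y)$. Thus $Y_++X_0$ is a direct sum, it meets $U$ trivially, and $W$ is nonnegative on it. By \eqref{eq:nonneg},
\[
\dim Y_++\dim(X\cap L)-\dim(X\cap U)\le a .
\]
Adding the two inequalities gives the claim.
\end{proof}

\begin{proof}[Proof of necessity in Theorem \ref{thm:inertia}]
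Put $z_i=c_i(U)$, $\eta^*=s(U)$ and $X_i=\Theta_i(U)$. The isotropic subspace $U\cap R_i$ lies in both $L\cap R_i$ and $L'\cap R_i$. Hence $z_i\le\nu_i$.

We first compare $\eta$ with $\eta^*$. The space $(L/U)\times(L/U)$ has dimension $2(a+b)$ and carries the nondegenerate alternating form
\[
\omega\big((x,x'),(y,y')\big)=W(x,y')-W(x',y).
\]
The map $\phi(e)=(e_1-e_2+U,\ e_1-e_3+U)$ on $\Theta(L)$ has kernel $\Theta(U)$. Since the $R_i$ are mutually $W$-orthogonal,
\[
\omega(\phi(e),\phi(f))=W(e_1,f_1)-W(e_1,f_1)=0 .
\]
The image of $\phi$ is thus isotropic for $\omega$, and its dimension is at most $a+b$. This says that $s+\sum_ic_i-\eta^*-\sum_iz_i\le a+b$, or
\begin{equation}\label{eq:eta}
\gamma-a-b\le\eta^*-\sum_i(\nu_i-z_i).
\end{equation}
In particular, $\eta\le\eta^*$.

For $e,f\in\Theta(U)$ we have $W(e_1,f_1)=W(e_1-e_2,f_1-f_3)=0$. Hence $X_1$ is isotropic, and by symmetry so are $X_2$ and $X_3$. Moreover, $X_i\subseteq\Theta_i(L)\cap\Theta_i(L')$. By \eqref{eq:Theta},
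\[
z_i+\eta^*=\dim X_i\le\min\{\alpha_i,\ \beta_i,\ c_i+s,\ o_i+t\}.
\]
If $\eta>0$, then \eqref{eq:eta} gives $\eta+\nu_i\le\eta^*+z_i$, and \eqref{eq:I} follows. If $\eta=0$, then \eqref{eq:I} holds by the definition of $\nu_i$.

To prove the bounds on $a$ in \eqref{eq:II}, note that $X_i\cap U=U\cap R_i$ has dimension $z_i$. There are three cases.

\emph{Case 1: $|S|=1$ or $2$.} Choose $i\in S$ and $j\notin S$. For $e\in\Theta(U)$ and $y\in L\cap R_S$, we have $W(e_i,y)=W(e_i-e_j,y)=0$. Lemma \ref{lem:interlace} with $X=X_i$ gives $a\ge\lambda(S)-\beta(S)+\eta^*$.

\emph{Case 2: $|S|=3$.} The space $L'\cap R_1$ has codimension $t$ in $\Theta_1(L')$, which contains $X_1$. Hence $X=X_1\cap L'$ has dimension at least $z_1+\eta^*-t$, and $X\cap U=U\cap R_1$. Lemma \ref{lem:interlace} gives $a\ge\lambda(S)-\beta(S)+(\eta^*-t)_+$.

\emph{Case 3: $S=\emptyset$.} In the same way, $X=X_1\cap L$ has dimension at least $z_1+\eta^*-s$. Then \eqref{eq:nonneg} gives $a\ge(\eta^*-s)_+$.

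Since $\eta\le\eta^*$, the bounds on $a$ follow. Replacing $W$ by $-W$ gives those on $b$.
\end{proof}

\subsection{A construction of the diagonal blocks}

We use the classical three-subspace classification, in the form of Gabriel's theorem \cite{Gab} for the three projections $L\to R_i$. It provides bases of the $R_i$ whose coordinates split into groups, each containing at most one coordinate from each $R_i$. The subspace $L$ is the direct sum of one subspace for each group, and these subspaces are of the following kinds:
\begin{itemize}
\item a \emph{full coordinate} $\R\subseteq\R$, or an \emph{empty coordinate} $\{0\}\subseteq\R$;
\item a \emph{pair}, $\spn\{[1;1]\}\subseteq\R^2$;
\item a \emph{line}, $\spn\{[1;1;1]\}\subseteq\R^3$;
\item a \emph{plane}, $\{w\in\R^3:w_1+w_2+w_3=0\}$.
\end{itemize}
The functions $c_i(\cdot)$ and $s(\cdot)$ are additive over groups. Taking complements interchanges full and empty coordinates, and also lines and planes. Evaluating on each kind shows that $R_i$ contains $c_i$ full and $o_i$ empty coordinates, and that there are $s$ planes and $t$ lines. In particular, $\gamma\le d$.

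We begin with the case $\eta=0$.

\begin{proposition}\label{prop:flow}
Let $a,b,k$ be nonnegative integers with $a+b+k=d$ and $a+b\ge\gamma$. Suppose that
\begin{equation}\label{eq:II0}
a\ge\lambda(S)-\beta(S),\qquad b\ge\lambda(S)-\alpha(S)\qquad(S\subseteq\{1,2,3\}).
\end{equation}
Then $\In(W|_L)=(a,b,k)$ for some admissible $W$.
\end{proposition}

\begin{proof}
Merge the full and empty coordinates of each $R_i$ into one \emph{local piece}, and regard every other group as a \emph{nonlocal piece}. A piece $\xi$ has $\ell_\xi$ coordinates, of which $\ell_\xi(S)$ lie in $R_S$. It carries a summand $L_\xi$ of $L$, of dimension $d_\xi$. Inspection of the pieces shows that
\[
\lambda(S)=\sum_\xi\big(d_\xi-\ell_\xi(S^c)\big)_+ .
\]

\emph{Step 1: forms on one piece.} Suppose that $x_\xi$ coordinates of $\xi$ are marked. Consider the nondegenerate block diagonal forms on $\xi$ that have, in each $R_i$, as many negative eigenvalues as there are marked coordinates. We claim that their restrictions to $L_\xi$ attain every nonnegative triple $(a',b',k')$ with sum $d_\xi$ and
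\begin{equation}\label{eq:piece}
a'\ge(d_\xi-x_\xi)_+,\qquad b'\ge(d_\xi-\ell_\xi+x_\xi)_+ .
\end{equation}
For a local piece, \eqref{eq:piece} says that $b'+k'\le x_\xi$ and $a'+k'\le\ell_\xi-x_\xi$. A form of inertia $(\ell_\xi-x_\xi,x_\xi,0)$ then has a subspace of inertia $(a',b',k')$, and a change of basis moves this subspace to $L_\xi$.

For a nonlocal piece, the form is diagonal, with entries $\tau_i$ of prescribed signs. If the signs agree, the claim is immediate. Suppose they do not. On a pair or a line, the restriction is $\sum_i\tau_i$, which can be positive, negative or zero. On a plane, one eigenvalue has the majority sign, and the determinant $\tau_1\tau_2+\tau_1\tau_3+\tau_2\tau_3$ can be positive, negative or zero. This proves the claim.

Write $\bar\beta=\beta_1+\beta_2+\beta_3$. It now suffices to mark exactly $\beta_i$ coordinates in each $R_i$ so that
\begin{equation}\label{eq:goal}
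\sum_\xi\min\{x_\xi,d_\xi\}\ge d-a,\qquad \sum_\xi\min\{x_\xi,\ell_\xi-d_\xi\}\ge\bar\beta-b .
\end{equation}
Indeed, the lower bounds in \eqref{eq:piece} then add up to at most $a$ and $b$, respectively. On each piece their sum is at most $d_\xi$. As $a+b\le d$, we can raise them one unit at a time, keeping $a'+b'\le d_\xi$, until the totals are $a$ and $b$.

\emph{Step 2: a matroid.} Give each piece $\xi$ an ordered list of $\ell_\xi$ tokens, and let $\Omega$ be the set of all tokens. Call $I\subseteq\Omega$ independent if its tokens can be placed on distinct coordinates, each in its own piece, with at most $\beta_i$ tokens in $R_i$. This is a matroid, being induced from a partition matroid through a bipartite graph \cite[Section 11.2]{Ox}.

The rank of $J\subseteq\Omega$ is the value of a maximum flow in the following network. The source is joined to each $i$ with capacity $\beta_i$, each $i$ is joined to each $\xi$ with capacity $\ell_\xi(\{i\})$, and each $\xi$ is joined to the sink with capacity $|J_\xi|$, the number of its tokens in $J$. The max-flow min-cut theorem gives
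\[
\rk J=\min_S\Big\{\beta(S)+\sum_\xi\min\{|J_\xi|,\ell_\xi(S^c)\}\Big\}.
\]
In particular, $\rk\Omega=\bar\beta$. Let $\Phi$ consist of the first $d_\xi$ tokens of every piece, and let $\Psi$ consist of the first $\ell_\xi-d_\xi$. We use the identities
\[
\min\{e,\ell_\xi(S^c)\}=e-\big(e-\ell_\xi(S^c)\big)_+,\qquad
\min\{\ell_\xi-e,\ell_\xi(T)\}=\ell_\xi(T)-\big(e-\ell_\xi(T^c)\big)_+ .
\]
With $e=d_\xi$, these and \eqref{eq:II0} give
\begin{equation}\label{eq:ranks}
\begin{aligned}
\rk\Phi&=\min_S\{\beta(S)+d-\lambda(S)\}\ge d-a,\\
\rk\Psi&=\min_T\{\bar\beta+\alpha(T)-\lambda(T)\}\ge\bar\beta-b .
\end{aligned}
\end{equation}
Next put $\rho_\xi=\min\{d_\xi,\ell_\xi-d_\xi\}$. This number is $\min\{c_i,o_i\}$ for a local piece and $1$ for a nonlocal piece. Each $R_i$ that meets $\xi$ contains at least $\rho_\xi$ of its coordinates. Let $\rho(S)$ be the sum of $\rho_\xi$ over the pieces lying entirely in $R_S$. The same identities with $e=\rho_\xi$ give
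\begin{equation}\label{eq:ranksum}
\rk(\Phi\cap\Psi)+\rk(\Phi\cup\Psi)=\bar\beta+\min_{S,T}h(S,T),
\end{equation}
where
\[
h(S,T)=\beta(S)+\alpha(T)+\rho(\{1,2,3\})-\rho(S)-\rho(T).
\]

\emph{Step 3: $h(S,T)\ge k$ for all $S$ and $T$.} Removing $S\cap T$ from both sets lowers $\beta(S)+\alpha(T)$ by $\sum_\xi\ell_\xi(S\cap T)$. The contribution of $\xi$ to $\rho(S)+\rho(T)$ drops by $0$, $\rho_\xi$ or $2\rho_\xi$. It drops only if $\xi$ meets $R_{S\cap T}$, and it drops twice only if $\xi$ lies in $R_{S\cap T}$. In every case the drop is at most $\ell_\xi(S\cap T)$, so $h$ does not increase. We may therefore assume that $S\cap T=\emptyset$. By the symmetry $(a,\beta,S)\leftrightarrow(b,\alpha,T)$, we may also assume that $|S|\ge|T|$.

Suppose that $|S|\le1$. There are $d-s-\sum_ic_i$ nonlocal pieces, and each contributes $1$ to $h$. In addition, each index $i$ contributes one of $\beta_i$, $\alpha_i$ and $\min\{c_i,o_i\}$, which is at least $\nu_i$. Hence $h\ge d-\gamma\ge k$.

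If $|S|=3$, then $h=\bar\beta\ge d-a\ge k$.

It remains to treat $|S|=2$, say $S=\{1,2\}$. Let $g$ be the number of nonlocal pieces that meet $R_3$. Then
\[
\lambda(\{1,2\})=d-g-c_3,\qquad \alpha_3+\beta_3=c_3+o_3+g,\qquad
h\ge\beta_1+\beta_2+g+\min\{c_3,o_3,\alpha_3\}.
\]
By \eqref{eq:II0},
\[
k+b\le\beta_1+\beta_2+g+c_3,\qquad k+b\le\bar\beta,\qquad b\ge(c_3-\alpha_3)_+ .
\]
The first and third inequalities give $k\le\beta_1+\beta_2+g+\min\{c_3,\alpha_3\}$. The second and third give $k\le\bar\beta+\alpha_3-c_3=\beta_1+\beta_2+g+o_3$. Thus $h\ge k$.

\emph{Step 4: choice of the marks.} Fix a basis $I_0$ of $\Phi\cap\Psi$. By \eqref{eq:ranksum} and Step 3, every basis $I$ of $\Phi\cup\Psi$ that contains $I_0$ satisfies
\begin{equation}\label{eq:sum}
|I\cap\Phi|+|I\cap\Psi|=|I_0|+|I|\ge\bar\beta+k=(d-a)+(\bar\beta-b).
\end{equation}
Extending $I_0$ first within $\Psi$ gives such a basis with $|I\cap\Psi|\ge\bar\beta-b$, by \eqref{eq:ranks}. Extending first within $\Phi$ gives one with $|I\cap\Phi|\ge d-a$. Pass from the former to the latter by single exchanges that retain $I_0$, and stop as soon as $|I\cap\Phi|\ge d-a$. Either no exchange has been made, or $|I\cap\Phi|=d-a$ and \eqref{eq:sum} applies. In both cases $|I\cap\Psi|\ge\bar\beta-b$.

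Finally, extend $I$ to a basis of $\Omega$, and mark the coordinates on which its $\bar\beta$ tokens are placed. There are exactly $\beta_i$ marks in each $R_i$, and \eqref{eq:goal} holds.
\end{proof}

When $\eta>0$, we also need forms that couple different pieces.

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:inertia}]
Assume \eqref{eq:I} and \eqref{eq:II}. By Proposition \ref{prop:flow}, we may suppose that $\eta>0$, so that $a+b=\gamma-\eta$.

Consider three mutually orthogonal two-dimensional spaces with bases $e_i,f_i$, where
\[
W(e_i,e_i)=W(f_i,f_i)=0,\qquad W(e_i,f_i)=1 .
\]
Each has inertia $(1,1,0)$. Put $f=f_1+f_2+f_3$. The table describes three subspaces of their sum. Its last column lists the values of $\lambda(S)$ for $|S|=0,1,2,3$.
\[
\begin{array}{llcc}
\text{subspace}&\text{groups}&\text{inertia}&\lambda\\ \hline
L_0=\spn\{e_1-e_2,\,e_1-e_3,\,f\}&\text{a plane and a line}&(0,0,3)&0,0,1,3\\
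L_1=\spn\{e_1-e_2,\,e_1-e_3\}&\text{a plane, three empty coordinates}&(0,0,2)&0,0,1,2\\
L_2=\spn\{e_1,\,e_2,\,e_3,\,f\}&\text{a line, three full coordinates}&(1,1,2)&0,1,2,4
\end{array}
\]
Set $\mu_1=(\eta-t)_+$, $\mu_2=(\eta-s)_+$ and $\mu_0=\eta-\mu_1-\mu_2$. By \eqref{eq:I},
\begin{equation}\label{eq:room}
\mu_1\le o_i-\nu_i,\qquad \mu_2\le c_i-\nu_i,\qquad \eta\le\min\{\alpha_i,\beta_i\}-\nu_i .
\end{equation}
Since $\eta>0$, the last inequality forces $\nu_i=\min\{c_i,o_i\}$. Hence $\mu_1=0$ or $\mu_2=0$, and so $\mu_0\ge0$.

We can now split off $\mu_j$ copies of $L_j$ from $L$ for $j=0,1,2$. This uses $\eta-\mu_2\le s$ planes and $\eta-\mu_1\le t$ lines, together with $\mu_1$ empty and $\mu_2$ full coordinates from each $R_i$. Equip these copies with the forms above. They use $\eta$ positive and $\eta$ negative eigenvalues in each $R_i$, and they contribute $\mu_2$ positive and $\mu_2$ negative eigenvalues to $W|_L$.

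Denote the data of the remaining summand by hats. Thus $\hat\alpha_i=\alpha_i-\eta$ and $\hat\beta_i=\beta_i-\eta$, and we must attain $\hat a=a-\mu_2$ and $\hat b=b-\mu_2$. These targets are nonnegative by \eqref{eq:II} with $S=\emptyset$. By \eqref{eq:room} we have $\hat\nu_i=\nu_i$, and therefore
\[
\hat\gamma=\gamma-(\eta-\mu_2)-3\mu_2=\hat a+\hat b .
\]
In particular, $\hat a+\hat b\le\hat d$. The table shows that $\lambda(S)-\hat\lambda(S)$ equals $0$, $\mu_2$, $\eta+\mu_2$ and $3\eta-\mu_1+\mu_2$ for $|S|=0,1,2,3$, respectively. In all four cases,
\[
\hat\lambda(S)-\hat\beta(S)=\lambda(S)-\beta(S)+\eta_S-\mu_2\le\hat a ,
\]
and likewise $\hat\lambda(S)-\hat\alpha(S)\le\hat b$. Proposition \ref{prop:flow} provides the required form on the remaining summand. The orthogonal sum of all these forms is admissible, and its restriction to $L$ has inertia $(a,b,k)$.
\end{proof}

\section{Concluding remarks and open questions}\label{sec:conc}

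For a real symmetric block matrix, the off-diagonal blocks and the kernels and inertias of the diagonal blocks may force invertibility, force singularity, or allow both. Theorem \ref{thm:general} decides which case holds by subspace computations and one semidefiniteness test. For double saddle-point matrices, Theorem \ref{thm:inertia} also gives every inertia and nullity that these data allow.

The proof of Theorem \ref{thm:inertia} relies on the finite list of indecomposable triples of subspaces. No such finite list exists for four subspaces, and we have not determined the set of inertias for four or more blocks. Symmetry is used in the proof of Theorem \ref{thm:general}, and a counterpart of Theorem \ref{thm:double} for nonsymmetric off-diagonal blocks is also left open.

\end{document}
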